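# The Exact Pareto Frontier of Regret Minimization and Best Arm Identification in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret a bandit algorithm must incur to identify the best of $L\ge3$ arms in hindsight within a fixed horizon $T$. Zhong, Cheung and Tan (2021) left this question open. Suppose the failure probability must be at most $\delta$ whenever the best arm leads by $\Delta$ per step, where $\Delta$ and $\delta$ are small. We show that the optimal worst-case regret is $\Theta(\sqrt{LT}+L\log(L/\delta)/\Delta^2)$. As $\Delta,\delta\to0$, throughout the range where this regret is $\omega(\sqrt{LT})$ and $o(T)$, it equals
$$(1+o(1))\,\frac{71-17\sqrt{17}}{16}\cdot\frac{(L-1)\,\Gamma}{\Delta^2}$$
for an explicit $\Gamma$ between $2\log(L/\delta)$ and $4\log(L/\delta)$. Our algorithm PACE$(n)$ traces this frontier as the single parameter $n$ varies. For many arms, we also find the exact frontier between cumulative and simple regret. In particular, the minimax simple regret of adversarial bandits is $(1+o(1))\sqrt{L\log L/(6T)}$.

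## 1 Introduction

A hospital compares $L$ treatments on the $T$ patients it admits during one year. It wants to treat these patients well, which is *regret minimization* (RM). It also wants to report which treatment would have been best over the year, which is *best arm identification* (BAI). The patients change with the seasons, so a treatment that fails in spring may recover in autumn. In that event the hospital needs to know precisely how badly the treatment did in spring, and it is too late to find out. How much should it spend on measuring treatments that are, for the moment, plainly inferior?

Zhong, Cheung and Tan (2021) studied the trade-off between RM and BAI at a fixed horizon. In stochastic bandits, they showed that failure probability $\delta$ at gap $\Delta$ costs regret of order $L\log(1/\delta)/\Delta$. In adversarial bandits, they proved a lower bound of the same order, while their analysis of Exp3.P gives order $L\log(L/\delta)/\Delta^2$. They left open whether Exp3.P is Pareto-optimal, and asked for the frontier in adversarial and stochastically constrained adversarial bandits.

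**Main contributions.**

1. We determine the adversarial frontier, including its leading constant and its dependence on $L$ (Corollary 5.3). The correct dependence on the gap is $1/\Delta^2$.
2. We find the shortest horizon at which adversarial BAI is possible, with its leading constant. The order was previously known only up to the difference between $\log(1/\delta)$ and $\log(L/\delta)$.
3. We show that the price is paid even when the rewards turn out to be i.i.d. For many arms, we compute it near every Bernoulli instance, and PACE attains it (Theorems 4.1 and 5.1).
4. For many arms, we determine the exact frontier between cumulative and simple regret. Here uniform sampling is suboptimal: it needs three times the optimal horizon.

For $\delta\le1/T$, we also show that the stochastically constrained frontier has the same order as the stochastic one (Proposition A.1).

**Novelty.** (i) PACE gives each arm's estimator a budget of variance. It spends this budget at the rate at which the arm's chance of catching up runs out. (ii) In the lower bound, the adversary draws unknown means, waits, and then cancels their differences except for a small advantage to one arm. Identifying that arm requires accurate estimates of the earlier means. The posterior of these means factorizes under every sampling rule, so adaptivity does not help.

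**Literature review.** Bubeck et al. (2009) discovered the conflict between RM and BAI. For the fixed-confidence version, see Degenne et al. (2019), Qin and Russo (2024) and Yang et al. (2024). Recent fixed-horizon work considers regret budgets (Nouli et al., 2026) and the failure probability of Tsallis-INF (Zhan et al., 2026). All of these papers assume stochastic rewards.

Abbasi-Yadkori et al. (2018) introduced adversarial BAI and showed that uniform sampling has the optimal error exponent up to a constant factor. We borrow from them the idea of changing the rewards after an initial phase. Xiong et al. (2024) and Maynard-Zhang et al. (2026) study the linear version. None of these three works constrains the regret.

Simchi-Levi and Wang (2023) show that the product of regret and squared *estimation* error is bounded below; arXiv:2510.07646 gives an adversarial analogue. Such bounds do not directly apply to BAI, which does not ask for estimates of large gaps.

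## 2 Problem Setup

There are $L\ge3$ items (arms). An *instance* is a sequence of independent reward vectors $g_1,\dots,g_T\in[0,1]^L$ with means $w_1,\dots,w_T$. It is *adversarial* if the vectors are deterministic, which is the oblivious model. It is *stochastic* if they are identically distributed, and then $w$ denotes their mean.

At step $t$, a randomized algorithm pulls an item $i_t$ and observes only $g_{i_t,t}$. After step $T$ it outputs an item $i_{\rm out}$. Put $G_{i,t}=\sum_{s\le t}w_{i,s}$ and $\mu_i=G_{i,T}/T$, and let $i^*$ maximize $\mu_i$. The *gap* of the instance is $\mu_{i^*}-\max_{i\ne i^*}\mu_i$. The regret, failure probability and simple regret are
$$R_T=G_{i^*,T}-\mathbb E\sum_{t=1}^T w_{i_t,t},\qquad e_T=\Pr(i_{\rm out}\ne i^*),\qquad r_T=\mathbb E[\mu_{i^*}-\mu_{i_{\rm out}}].$$

Let $\bar{\mathcal B}(\Delta)$ be the set of adversarial instances with gap at least $\Delta$.

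- An algorithm is *$(\Delta,\delta)$-correct* if $e_T\le\delta$ on $\bar{\mathcal B}(\Delta)$. The frontier $R^*$ is the infimum of $\sup_{\bar{\mathcal B}(\Delta)}R_T$ over such algorithms.
- An algorithm is *$r$-accurate* if $r_T\le r$ on all adversarial instances. The frontier $R^\circ$ is the infimum of the worst-case adversarial regret over such algorithms.

Write $\phi=\log(1/\delta)$ and $\ell=\log L$, and define
$$\Gamma=\begin{cases}2(\sqrt\phi+\sqrt\ell)^2,&\phi\le\ell,\\ 4(\phi+\ell),&\phi\ge\ell,\end{cases}\qquad n^*=\frac{\Gamma}{\Delta^2},\qquad n^\circ=\frac{2\ell}{3r^2}.$$
The function $\Gamma$ is familiar from the reliability of orthogonal signals in Gaussian noise (Gallager, 1968).

For $w\in[0,1]^L$, put $\Delta_i=\max_jw_j-w_i$. Our hardness quantities are
$$H_{\rm adv}(w)=\sum_{i=1}^L\frac{w_i(1-w_i)\Delta_i}{(1+\Delta_i)^2},\qquad \kappa=\max_{0\le d\le1}\frac{d^2(1-d)}{(1+d)^2}=\frac{71-17\sqrt{17}}{16}\approx0.0567 .$$
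The maximizer is $d^*=(\sqrt{17}-3)/2$. Since $d/(1+d)^2$ increases on $[0,1]$,
$$\frac{m(1-m)d}{(1+d)^2}\le\kappa\qquad\text{for } m\in[0,1],\ 0\le d\le1-m. \tag{2.1}$$
Hence $H_{\rm adv}(w)\le\kappa(L-1)$, with equality at $w=(1,1-d^*,\dots,1-d^*)$.

Throughout, $\eta\le1/100$ is the reciprocal of an integer. The symbols $c_\eta$ and $C_\eta$ denote sufficiently small and sufficiently large positive constants that depend only on the subscript.

## 3 Discussion on Existing Algorithms

Table 3.1 compares the known bounds with ours.

| | Horizon for correctness | Worst-case regret |
|---|---|---|
| Uniform sampling (Abbasi-Yadkori et al., 2018) | $28L(\phi+\ell)/(3\Delta^2)$ | $\Theta(T)$ |
| Exp3.P (Zhong et al., 2021) | $O(L(\phi+\ell)/\Delta^2)$ | $4L(\phi+\ell)/\Delta^2+O(\sqrt{LT\ell})$ |
| Lower bound (Zhong et al., 2021) | $L\phi/(150\Delta^2)$ | $(L-1)\phi/(103\Delta)$ |
| Centered uniform sampling (Theorem 4.2) | $Ln^*/4$ | $\Theta(T)$ |
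| PACE (Theorems 4.1 and 4.2) | $Ln^*$ | $\kappa(L-1)n^*+5\sqrt{LT}$ |
| Lower bound (Theorem 5.1) | $Ln^*/4$ | $\max\{\kappa(L-1)n^*,\sqrt{LT}/40\}$ |

*Table 3.1: Bounds for $(\Delta,\delta)$-correct algorithms, omitting factors $1+o(1)$ as $\Delta,\delta\to0$.*

Our lower bound shows that Exp3.P is Pareto-optimal up to a constant factor when its first term dominates. Its forced exploration, however, ignores the variance of an item, the cost of pulling it, and whether it can still finish first. PACE uses all three.

## 4 The PACE Algorithm

**Design of algorithm.** We aim to estimate $\mu_i$ with variance $1/n$ for every item that can still finish first. Suppose item $i$ currently has mean $m$ and trails the leader by $d$ per step. Its *slack* is the remaining time minus its accumulated deficit. The slack starts at $T$ and falls by $1+d$ per step. Once it is negative, the item cannot win.

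Measuring the item with probability $nu/T$ adds at most $m(1-m)/(nTu)$ to the variance. With $u=m(1-m)/(1+d)$, the variance budget and the slack run out together. By (2.1), the total cost is then at most $\kappa n$.

The adversary can change $m$ and $d$ at every step, so they cannot be estimated locally. We instead enforce the two constraints, on variance and on cost, by approachability (Blackwell, 1956; Abernethy et al., 2011).

Given a distribution $h_t$ on the items and an active set $A_t$, put
$$d_{i,t}(m)=\langle h_t,m\rangle-m_i,\qquad \sigma(m_i,c_i)=c_i^2+(1-2c_i)m_i.$$
A *design* is a pair $(c,u)\in[0,1]^L\times[\eta,1]^L$. Its *excesses* are the following affine functions of $m\in\mathbb R^L$:
$$x_{i,t}(m;c,u)=\mathbf 1\{i\in A_t\}\Big[\frac{\sigma(m_i,c_i)}{u_i}-1-d_{i,t}(m)\Big],\qquad i\in[L],$$
$$x_{0,t}(m;c,u)=\frac1L\Big[\kappa+\sum_{i\in A_t}\Big(u_id_{i,t}(m)-\kappa\big(1+d_{i,t}(m)\big)\Big)\Big].$$
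The *response* to $m\in[0,1]^L$ is the design with $c=m$ and
$$u_i=1\ \text{ if }d_{i,t}(m)\le0,\qquad u_i=\max\Big\{\eta,\frac{m_i(1-m_i)}{1+d_{i,t}(m)}\Big\}\ \text{ otherwise.}$$
We write $x_{k,t}(m)$ for the excess of the design $(c_t,u_t)$ used at step $t$.

> **Algorithm 1: PACE$(n)$**
>
> **Input:** $T$, $L$, $\eta$, and $n\le T/((1+\eta)L)$. Set $p=\eta n/T$, $B=3/\eta$, $\xi=\eta^4/18$, $\lambda=\xi p/B^2$ and $\tilde G_0=0$. Start in Stage I.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $h_{i,t}\propto\exp(\lambda\tilde G_{i,t-1})$ and $A_t=\{i:\max_j\tilde G_{j,t-1}-\tilde G_{i,t-1}\le T-t+1+4\xi T\}$.
> 2. Choose the design $(c_t,u_t)$.
>    - In Stage I, use the response to $\hat m_t$, which is $\tilde G_{t-1}/(t-1)$ clipped to $[0,1]^L$, with $\hat m_1=0$.
>    - In Stage II, let $q_{k,t}\propto\exp(\lambda\sum_s x_{k,s}(\tilde g_s))$ for $0\le k\le L$, summing over the earlier steps of Stage II. Use a design minimizing $\max_{m\in[0,1]^L}\sum_kq_{k,t}x_{k,t}(m;c,u)$.
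> 3. Take exactly one of the following actions.
>    - *Monitor* (pull) item $i$, with probability $p$ for each $i\in[L]$.
>    - *Measure* (pull) item $i$, with probability $nu_{i,t}/T$ for each $i\in A_t$. Let $\zeta_{i,t}$ be the indicator of this action.
>    - *Follow* by pulling an item drawn from $h_t$, with probability $(n/T)(L-\sum_{i\in A_t}u_{i,t})$.
>    - Hand the step to Tsallis-INF, with probability $1-(1+\eta)Ln/T$. Tsallis-INF sees only these steps.
> 4. Set $\tilde g_{i,t}=g_{i,t}/p$ if $i$ was monitored and $\tilde g_{i,t}=0$ otherwise. Set $\tilde G_t=\tilde G_{t-1}+\tilde g_t$.
> 5. If $\max_k\sum_{s\le t}x_{k,s}(\tilde g_s)>4\eta T$, move permanently to Stage II.
>
> **Output** the item of $\bigcap_tA_t$ (any item if this set is empty) with the largest
> $$\hat\mu_i=\sum_{t=1}^T\Big(\frac{c_{i,t}}T+\zeta_{i,t}\frac{g_{i,t}-c_{i,t}}{nu_{i,t}}\Big).$$

Here $\hat\mu_i$ is the augmented inverse-propensity estimator (Robins et al., 1994). *Centered uniform sampling* is the non-adaptive algorithm with the same estimator, all items active, $c\equiv1/2$, $u\equiv1/4$ and $n=4T/L$. It measures a uniformly random item at every step.

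**Analysis for RM.**

**Theorem 4.1 (Bounds on the regret of PACE).** *Let $n\ge C_\eta\ell$. On every instance, PACE$(n)$ satisfies*
$$R_T\le n\big(\kappa(L-1)+11\eta L\big)+5\sqrt{LT}.$$
*On a stochastic instance with mean $w$, the term $\kappa(L-1)$ can be replaced by $H_{\rm adv}(w)$.*

**Analysis for BAI.**

**Theorem 4.2 (Bounds on the failure probability).** *Let $\Delta,\delta\le c_\eta$. If $n\ge(1+12\eta)n^*$, then PACE$(n)$ is $(\Delta,\delta)$-correct. The same holds for centered uniform sampling, with $n=4T/L$.*

The algorithm does not take $\Delta$ or $\delta$ as input. One value of $n$ serves all pairs that satisfy the condition.

**Further observation.** For simple regret, it is better to give the items unequal random precisions. Draw independent $\omega_i=\max\{\eta,V_i\}^2$, with $V_i$ uniform on $[0,1]$. *Weighted PACE* replaces $u_{i,t}$ by $\omega_iu_{i,t}$ in line 3 and in $\hat\mu_i$. It ranks the items of $\bigcap_tA_t$ by $\hat\mu_i-b_i$, where
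$$b_i=\sqrt{2(1+10\eta)\ell/(n\omega_i)}.$$

*Weighted static sampling* makes the same changes to centered uniform sampling and uses $n=12T/((1+3\eta)L)$. It redraws the weights until $\sum_i\omega_i\le(1/3+\eta)L$, so that the measuring probabilities sum to at most one. Steps without a measurement are ignored.

**Theorem 4.3 (Bounds on the simple regret).** *Let $L\ge C_\eta$ and $n\ge C_\eta\ell$. On every instance, both weighted algorithms satisfy $r_T\le(1+10\eta)\sqrt{2\ell/n}$. Weighted PACE$(n)$ also satisfies $R_T\le nL(\kappa/3+11\eta)+5\sqrt{LT}$.*

The proofs are in Appendix C.

## 5 Pareto Frontier of RM and BAI

The following lower bounds are proved in Appendix D.

**Theorem 5.1.** *Let $\varepsilon>0$ and $\Delta,\delta\le c_\varepsilon$. Every $(\Delta,\delta)$-correct algorithm satisfies the following.*

1. *$T\ge(1-\varepsilon)Ln^*/4$.*
2. *$\sup_{\bar{\mathcal B}(\Delta)}R_T\ge\max\{(1-\varepsilon)\kappa(L-1)n^*,\ \sqrt{LT}/40\}$.*
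3. *Let $L\ge C_\varepsilon$. For every $w\in[0,1]^L$, there is a Bernoulli instance with mean $\theta$ such that $\|\theta-w\|_\infty\le\varepsilon$ and $R_T\ge n^*(H_{\rm adv}(w)-\varepsilon L)$.*

**Theorem 5.2.** *Let $\varepsilon>0$, $r\le c_\varepsilon$ and $L\ge C_\varepsilon$. Every $r$-accurate algorithm has $T\ge(1-\varepsilon)Ln^\circ/4$, and has $R_T\ge(1-\varepsilon)\kappa Ln^\circ$ on some adversarial instance.*

The regret of order $Ln^*$ is incurred on stochastic instances with constant gaps. An algorithm that identifies reliably against an adversary therefore cannot also attain the stochastic frontier. This differs from RM alone, where one algorithm has the optimal order in both worlds (Zimmert and Seldin, 2021).

**Tightness of the upper and lower bounds.**

**Corollary 5.3 (The Pareto frontier).**

1. *Let $\Delta$ and $\delta$ be below an absolute constant. Whenever a $(\Delta,\delta)$-correct algorithm exists,*
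$$R^*=\Theta\Big(\sqrt{LT}+\frac{L\log(L/\delta)}{\Delta^2}\Big).$$
2. *Let $\Delta,\delta\to0$, with $L\ge3$ varying arbitrarily. The shortest horizon admitting a correct algorithm is $(1+o(1))Ln^*/4$. If $T\ge(1+\varepsilon)Ln^*$ for a fixed $\varepsilon>0$, and $\sqrt{LT}=o(Ln^*)$, then*
$$R^*=(1+o(1))\,\kappa\,\frac{(L-1)\Gamma}{\Delta^2}.$$
3. *Let $r\to0$ and $L\to\infty$. The shortest horizon admitting an $r$-accurate algorithm is $(1+o(1))L\log L/(6r^2)$. If $T\ge(3+\varepsilon)Ln^\circ$ and $\sqrt{LT}=o(Ln^\circ)$, then*
$$R^\circ=(1+o(1))\,\frac{2\kappa}3\cdot\frac{L\log L}{r^2}.$$

*Proof.* The lower bounds are Theorems 5.1 and 5.2. The two non-adaptive algorithms attain the stated horizons. For the regret, use PACE with $n=(1+12\eta)n^*$ and weighted PACE with $n=3(1+10\eta)^2n^\circ$, and take $\eta$ small. In part 1, fix $\eta=1/100$ and use $R_T\le T$ when $T\le2Ln^*$. ∎

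For example, fix $L$ and allow regret $R$, where $\sqrt T\ll R\ll T$. As $\Delta\to0$ with $R\Delta^2\to\infty$, the optimal failure probability is
$$\exp\Big(-(1+o(1))\frac{R\Delta^2}{4\kappa(L-1)}\Big).$$
Part 3 also separates the two worlds, since the stochastic minimax simple regret has order $\sqrt{L/T}$ (Lattimore and Szepesvári, 2020, Chapter 33).

## Appendix A: Conclusion and Further Discussion

The exact constant in Corollary 5.3(2) covers every regret level that is $\omega(\sqrt{LT})$ and $o(T)$. We determine only the order of $R^*$ when it is comparable to $\sqrt{LT}$, or when $T$ is within a factor of four of the shortest feasible horizon. We do not treat $L=2$, or exact constants for a fixed gap.

An instance is *stochastically constrained* if the differences $w_{i,t}-w_{j,t}$ do not depend on $t$. For such instances the factor $1/\Delta^2$ disappears.

**Proposition A.1.** *Let $\Delta\le1/4$, $\delta\le\min\{1/T,1/8\}$ and $T\ge CL\phi/\Delta^2$ for a large absolute constant $C$. On stochastically constrained instances with gap at least $\Delta$, the optimal worst-case regret subject to $e_T\le\delta$ is $\Theta(L\phi/\Delta)$.*

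*Proof.* Run Tsallis-INF afresh on $k=\lceil8\phi\rceil$ blocks of length $T_1=\lceil1600L/\Delta^2\rceil$. Each block votes for its most pulled item. Pull the winner of the vote until the end, and output it.

By Fact B.1, each block has regret at most $\Delta T_1/8$. By Markov's inequality, it votes for $i^*$ with probability at least $3/4$. Hoeffding's inequality gives $e_T\le e^{-k/8}\le\delta$. Hence $R_T\le k\Delta T_1/8+\delta T=O(L\phi/\Delta)$.

Conversely, Zhong et al. (2021, Theorem 5.1) show that $e_T\le\delta$ on Bernoulli instances with gap at least $\Delta$ forces regret $\Omega(L\log(1/(4\delta))/\Delta)$ on one of them. ∎

## Appendix B: Useful Facts

We use the minimax theorem, the inequalities of Hoeffding, Bernstein and Ville, and the following facts.

**Fact B.1** (Zimmert and Seldin, 2021, Theorem 1). On every adversarial instance of length at most $T$, Tsallis-INF has regret at most $4\sqrt{LT}+1\le5\sqrt{LT}$.

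**Fact B.2** (Auer et al., 2002, Theorem 5.1). Every algorithm has regret at least $\min\{\sqrt{LT},T\}/20$ on some adversarial instance of length $T$.

**Fact B.3** (Maximal Hoeffding inequality). The running averages $\bar X_k$ of i.i.d. $[0,1]$-valued variables with mean $\mu$ satisfy $\Pr(\exists k\ge k_0:|\bar X_k-\mu|>x)\le2e^{-2k_0x^2}$.

## Appendix C: Analysis of PACE

Put $z=\lambda\xi T=\xi^2\eta n/B^2$. Since $T\ge n\ge C_\eta\ell$, we may assume that $6(L+2)e^{-z}\le e^{-z/2}\le\eta$ and $B\le\xi T$.

**Lemma C.1.** *For $k\in[M]$, let $f_{k,t}(m)=\alpha+\langle\beta,m\rangle$ be affine functions, chosen before step $t$, with $|\alpha|+\|\beta\|_1\le B$. Define*
$$X_{k,t}=\sum_{s\le t}f_{k,s}(w_s),\quad \tilde X_{k,t}=\sum_{s\le t}f_{k,s}(\tilde g_s),\quad q_{k,t}\propto e^{\lambda\tilde X_{k,t-1}},\quad Y_t=\sum_{s\le t}\sum_kq_{k,s}f_{k,s}(w_s).$$
*If $z\ge\log M$, then with probability at least $1-2(M+1)e^{-z}$, for all $k$ and $t\le T$,*
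$$|\tilde X_{k,t}-X_{k,t}|\le2\xi T,\qquad |Y_t-\max_kX_{k,t}|\le5\xi T.$$

*Proof.* Given the past, $f_{k,t}(\tilde g_t)$ has mean $f_{k,t}(w_t)$ and absolute value at most $B/p$. By Minkowski's inequality, its second moment is at most $B^2/p$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\pm\lambda f_{k,t}(\tilde g_t)}$ is at most $1\pm\lambda f_{k,t}(w_t)+\lambda\xi$.

Let $W_t=M^{-1}\sum_ke^{\lambda\tilde X_{k,t}}$. Then
$$(W_t/W_{t-1})^{\pm1}\le\sum_kq_{k,t}e^{\pm\lambda f_{k,t}(\tilde g_t)},$$
with equality for the plus sign and by Jensen's inequality for the minus sign. So $W_t^{\pm1}\exp(\mp\lambda Y_t-\lambda\xi t)$ are supermartingales. By Ville's inequality, $|\lambda^{-1}\log W_t-Y_t|\le2\xi T$ for all $t$, except with probability $2e^{-z}$.

The same argument for a single index $k$ gives the first claim. The second follows because $0\le\max_k\tilde X_{k,t}-\lambda^{-1}\log W_t\le\lambda^{-1}\log M\le\xi T$. ∎

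### C.1 Proof of Theorem 4.1

**Step 1: Concentration.** Each excess has coefficient norm at most $2/\eta+3\le B$. Apply Lemma C.1 to three families: the coordinates $m\mapsto m_k$, the excesses multiplied by the indicator of Stage I, and the excesses multiplied by the indicator of Stage II. Let $\mathcal G$ be the event that all its conclusions hold. Then $\Pr(\mathcal G^c)\le e^{-z/2}$.

Write $d_{i,t}=d_{i,t}(w_t)$. On $\mathcal G$, for all $i$ and $t$,
$$|\tilde G_{i,t}-G_{i,t}|\le2\xi T,\qquad\Big|\sum_{s\le t}\langle h_s,w_s\rangle-\max_jG_{j,t}\Big|\le5\xi T. \tag{C.1}$$
Since $G_{j,t}-G_{i^*,t}\le T-t$, item $i^*$ is always active on $\mathcal G$.

Let $t_i$ be the last step at which item $i$ is active. By (C.1) and the definition of $A_{t_i}$, we have $\sum_{t<t_i}(1+d_{i,t})\le T+13\xi T$. Each term lies in $[0,2]$, so on $\mathcal G$,
$$\sum_{t:\,i\in A_t}(1+d_{i,t})\le(1+\eta)T. \tag{C.2}$$

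**Step 2: The response to $m$ has all excesses at most $\eta$ at $m$.** Fix an active item $i$ and write $d=d_{i,t}(m)$.

- If $d\le0$, then $u_i=1$ and $1+d\ge1-m_i\ge m_i(1-m_i)$. So the $i$-th excess is at most $0$, and $u_id-\kappa(1+d)\le-\kappa$.
- If $d>0$, the $i$-th excess is at most $0$ by the choice of $u_i$. Since $d\le1-m_i$, inequality (2.1) gives $u_id-\kappa(1+d)\le\eta$.

The inactive items have total weight at most $Le^{-4z}\le\eta$ under $h_t$. Hence the active item with the largest $m_i$ has $d\le\eta$, and for this item $u_id-\kappa(1+d)\le\eta-\kappa$. Summing over $A_t$ bounds the $0$-th excess by $\eta$.

**Step 3: Bounds on variance and cost.** The function $\sum_kq_{k,t}x_{k,t}(m;c,u)$ is affine in $m$. For $m\in[0,1]^L$ it is convex in $(c,u)$, because $\sigma(m_i,c_i)=(m_i-c_i)^2+m_i(1-m_i)$. By Step 2 and the minimax theorem, every Stage II design satisfies $\sum_kq_{k,t}x_{k,t}(w_t)\le\eta$.

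On $\mathcal G$, the sum of $x_{k,t}(w_t)$ over Stage II is therefore at most $\eta T+5\xi T$. By line 5, its sum over Stage I is at most $4\eta T+2\xi T+B$. The total is at most $7\eta T$ for every $k$. Together with (C.2), this gives
$$\sum_{t:\,i\in A_t}\frac{\sigma(w_{i,t},c_{i,t})}{u_{i,t}}\le(1+8\eta)T\quad\text{for all }i, \tag{C.3}$$
$$\sum_t\sum_{i\in A_t}u_{i,t}d_{i,t}\le\big(\kappa(L-1)+8\eta L\big)T. \tag{C.4}$$

**Step 4: Bound on the regret.** The steps handed to Tsallis-INF can be selected in advance by independent coins. By Fact B.1, they contribute at most $5\sqrt{LT}$. Monitoring contributes at most $\eta Ln$. Measuring and following contribute the expectation of
$$\frac nT\sum_t\Big[L\big(w_{i^*,t}-\langle h_t,w_t\rangle\big)+\sum_{i\in A_t}u_{i,t}d_{i,t}\Big]. \tag{C.5}$$
This quantity never exceeds $Ln$. On $\mathcal G$, it is at most $n(5\xi L+\kappa(L-1)+8\eta L)$ by (C.1) and (C.4). Since $\Pr(\mathcal G^c)\le\eta$, the first claim follows.

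**Step 5: Stochastic instances.** Suppose $w_t\equiv w$ and $\mathcal G$ holds. Call step $t$ *late* if $t-1\ge\eta^2T/3$. At late steps, (C.1) gives $\|\hat m_t-w\|_\infty\le\eta^2/3$. By Step 2, late steps of Stage I have $x_{k,t}(w)\le2\eta$. The earlier steps contribute at most $\eta T+B$. Thus the sums in line 5 stay below $3\eta T+3\xi T$, and Stage II never starts.

Let $H_i$ be the $i$-th term of $H_{\rm adv}(w)$, and put $F(m,d)=m(1-m)d^+/(1+d^+)$. The response satisfies
$$u_{i,t}d_{i,t}(\hat m_t)\le\eta+F\big(\hat m_{i,t},d_{i,t}(\hat m_t)\big).$$
The function $F$ is $1$-Lipschitz in each argument, and $d_{i,t}\le\Delta_i$. So at late steps,
$$u_{i,t}d_{i,t}\le2\eta+F(w_i,d_{i,t})\le2\eta+H_i(1+d_{i,t}).$$
At earlier steps, $u_{i,t}d_{i,t}\le1$. By (C.2), inequality (C.4) now holds with $H_{\rm adv}(w)$ in place of $\kappa(L-1)$. Step 4 completes the proof. ∎

### C.2 Proof of Theorem 4.2

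**Step 1: Concentration.** Put $y_{i,t}=(g_{i,t}-c_{i,t})/(nu_{i,t})$ and
$$E_i=\sum_{t:\,i\in A_t}\Big(\zeta_{i,t}y_{i,t}-\frac{w_{i,t}-c_{i,t}}T\Big).$$
This is a sum of martingale differences. It equals $\hat\mu_i-\mu_i$ if item $i$ is always active.

We have $|y_{i,t}|\le1/(\eta n)$. The conditional second moment of $\zeta_{i,t}y_{i,t}$ is at most $\sigma(w_{i,t},c_{i,t})/(nTu_{i,t})$. At most one item is measured per step, so there are no cross terms between items. Also, $e^x\le1+x+(1+\eta)x^2/2$ for $|x|\le\eta$.

Put $n'=n/(1+10\eta)$. The exponential supermartingale and (C.3) give
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\tau E_i+\tau'E_j}\big]\le\exp\Big(\frac{\tau^2+\tau'^2}{2n'}\Big)\qquad\text{for }i\ne j,\ |\tau|,|\tau'|\le\eta^2n. \tag{C.6}$$
For centered uniform sampling, the left side of (C.3) equals $T$. So (C.6) holds with $\mathcal G$ the whole sample space.

**Step 2: Conclusion.** Write $E_*=E_{i^*}$. On $\mathcal G$, a failure requires $E_i-E_*\ge\Delta$ for some $i\ne i^*$. We have $n'\Delta^2\ge(1+\eta)\Gamma$, and we may assume $\Delta\le\eta^2$.

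If $\phi\ge\ell$, use (C.6) with $\tau=-\tau'=n'\Delta/2$. The probability of failure on $\mathcal G$ is at most $Le^{-n'\Delta^2/4}\le\delta^{1+\eta}$.

If $\phi<\ell$, put $x=\Delta\sqrt\phi/(\sqrt\phi+\sqrt\ell)\le\Delta/2$. The event $\mathcal G\cap\{E_*\le-x\}$ has probability at most $e^{-n'x^2/2}$. If instead $E_*>-x$ and $E_i-E_*\ge\Delta$, then
$$(\Delta-x)E_i-xE_*=(\Delta-x)(E_i-E_*)+(\Delta-2x)E_*\ge(\Delta-x)^2+x^2.$$
Use (C.6) with $\tau=n'(\Delta-x)$ and $\tau'=-n'x$. The probability of failure on $\mathcal G$ is at most
$$e^{-n'x^2/2}\big(1+Le^{-n'(\Delta-x)^2/2}\big)\le2\delta^{1+\eta}.$$
Finally, $2\delta^{1+\eta}+e^{-z/2}\le\delta$ when $\Delta,\delta\le c_\eta$. ∎

### C.3 Proof of Theorem 4.3

**Step 1: Regret.** The designs, the active sets, $h_t$ and $\mathcal G$ depend only on the monitoring data. They are therefore independent of $\omega$. On $\mathcal G$, the expectation of the second term of (C.5) is multiplied by $\mathbb E\omega_i\le1/3+\eta^3$. This gives the regret bound.

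**Step 2: Concentration.** Put $r_0=\sqrt{2\ell/n'}$, so that $b_i=r_0/\sqrt{\omega_i}$ and $\Pr(b_i\ge y)\le r_0/y$ for $y>0$. Define $E_i$ with the weights included, and let $Z_i=\sqrt{n'\omega_i}\,E_i$. The proof of (C.6) gives
$$\mathbb E[\mathbf 1_{\mathcal G}e^{\tau Z_i}\mid\omega]\le e^{\tau^2/2}\qquad\text{for }|\tau|\le\eta^4\sqrt n.$$
This range includes $\sqrt{2\ell}$. Let $M=\max_i(E_i-b_i)^+$. Using $x^+\le e^{\sqrt{2\ell}\,x}$ and $|x|\le\cosh x$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}M\mid\omega]\le\frac1{\eta\sqrt{n'}},\qquad\mathbb E[\mathbf 1_{\mathcal G}|E_*|\mid\omega]\le\frac2{\eta\sqrt{n'}}.$$

**Step 3: Conclusion.** Let $Q=\mu_{i^*}-\max_i(\hat\mu_i-b_i)$, where the maximum is over the always active items other than $i^*$. If there are none, the output is correct on $\mathcal G$, and we set $Q=0$. The conditional law of $Q$ given $\omega$ does not depend on $\omega_{i^*}$.

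On $\mathcal G$, a wrong output implies $Q\le b_{i^*}+|E_*|$ and loses at most $Q+M$. By considering whether $|E_*|\ge\eta Q$, we bound the loss by
$$M+|E_*|/\eta+Q^+\mathbf 1\{(1-\eta)Q\le b_{i^*}\}.$$
Integrating over $\omega_{i^*}$ bounds the mean of the last term by $r_0/(1-\eta)$.

Weighted static sampling conditions $\omega$ on an event of probability at least $1-\eta$. This costs at most another factor $1/(1-\eta)$. In both cases,
$$r_T\le\frac{r_0}{(1-\eta)^2}+\frac3{\eta^2\sqrt{n'}}+e^{-z/2}.$$
The last two terms are at most $C_\eta r_0/\sqrt\ell$. For large $L$, this gives $r_T\le(1+3\eta)r_0\le(1+10\eta)\sqrt{2\ell/n}$. ∎

## Appendix D: Analysis of the Pareto Frontier

### D.1 A lower bound on the number of pulls

Fix $w\in[0,1]^L$ and a small $\rho>0$. Draw $\theta_1,\dots,\theta_L$ independently. If $w_i\in[\eta,1-\eta]$, then $\theta_i$ is uniform on the *window* $[w_i-\rho,w_i+\rho]$. Otherwise $\theta_i=w_i$. Let $N_{i,T}$ be the number of pulls of item $i$ on the Bernoulli instance with mean $\theta$. Expectations include the draw of $\theta$.

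A *group* is a set $S$ with $|S|\ge\max\{2,\eta^2L\}$ on which $w_i$ has a common value $m\in[\eta,1-\eta]$. Put $v=m(1-m)$ and $d=\max_jw_j-m$.

**Lemma D.1.** *Let $S$ be a group.*

*(a) Let $\Delta,\delta\le c_\eta$, $\rho=\Delta/\eta^5$ and $T\ge5(\phi+\ell)/(\eta^7\Delta)$. Every $(\Delta,\delta)$-correct algorithm satisfies*
$$\mathbb E\sum_{i\in S}N_{i,T}\ge(1-26\eta)\frac{|S|\,v\,n^*}{(1+d)^2}.$$

*(b) Let $r\le c_\eta$, $L\ge C_\eta$, $\rho=r/\eta^5$ and $T\ge10\ell/(\eta^7r)$. Every $r$-accurate algorithm satisfies*
$$\mathbb E\sum_{i\in S}N_{i,T}\ge(1-40\eta)\frac{|S|\,v\,n^\circ}{(1+d)^2}.$$

*Proof.* Steps 1–3 apply to any small $\Delta$ with $\Delta/\eta^4\le\rho\le\Delta/\eta^5$.

**Step 1: Construct instances.** Let $T_0=\lfloor(1-\eta)T/(1+d)\rfloor$ and $D=(1+\eta)\Delta T/T_0$. Since $T\ge2/\eta$,
$$\Delta\le D\le3\Delta,\qquad D^{-2}\ge\frac{1-6\eta}{(1+d)^2\Delta^2}. \tag{D.1}$$
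Draw $J$ uniformly from $S$, and put $y_i=\theta_i-D\mathbf 1\{i=J\}$ for $i\in S$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Define
$$g_{i,t}=\begin{cases}\mathbf 1\{U_t\le\theta_i\},&t\le T_0,\\[2pt] 1-\dfrac{T_0}{T-T_0}(y_i-m+2\rho),&t>T_0,\ i\in S,\\[6pt] 0,&t>T_0,\ i\notin S.\end{cases}$$
The middle value lies in $[1-3\rho/\eta,1]\subset[0,1]$.

Given $(\theta,J)$, the expected total reward of an item $i\in S$ is
$$T-T_0+T_0(m-2\rho)+(1+\eta)\Delta T\,\mathbf 1\{i=J\}.$$
The expected total of an item outside $S$ is smaller by at least $(\eta-3\rho)T$.

For $i\in S$, the shared variables $U_t$ make the variance of $g_{J,t}-g_{i,t}$ at most $2\rho$. Apply Bernstein's inequality to items in $S$ and Hoeffding's inequality to the others. The realized instance then has best item $J$ and gap at least $\Delta$, except with probability at most
$$L\exp(-\eta^7\Delta T/5). \tag{D.2}$$

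**Step 2: Compute the posterior.** During the first $T_0$ steps, the observations have the same law as on the Bernoulli instance $\theta$. Let $N_i$ count the pulls of item $i$ in these steps.

We will choose an integer $N_0$ with $N_0D^2\ge C_\eta$. For the analysis, add independent Bernoulli$(\theta_i)$ samples until each $i\in S$ has $N_i'=\max\{N_i,N_0\}$ samples. Let $\hat\theta_i$ be their average, and put $a_i=N_i'D^2/(2v)$. Let $\mathcal H$ consist of the history up to $T_0$, the added samples, and all the internal randomness of the algorithm.

The likelihood factorizes over items. Hence, given $\mathcal H$, the index $J$ and the means $\theta_i$ are independent, and $J$ is uniform. On its window, $\theta_i$ has a density $f_i$ with
$$(\log f_i)'(x)=\frac{N_i'(\hat\theta_i-x)}{x(1-x)},\qquad\text{where}\quad\Big|\frac v{x(1-x)}-1\Big|\le\frac\eta6. \tag{D.3}$$

The output is a function of $(\mathcal H,y)$. The posterior probability of $J=j$ is proportional to $f_j(y_j+D)\prod_{i\in S\setminus\{j\}}f_i(y_i)$. The Bayes rule therefore maximizes $\Lambda_i=f_i(y_i+D)/f_i(y_i)\in[0,\infty]$, and
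$$\Pr(i_{\rm out}\ne J)\ge\Pr(\exists i\in S:\Lambda_i>\Lambda_J). \tag{D.4}$$

**Step 3: Compare two items.** Call $i\in S$ *central* if $|\hat\theta_i-m|\le\rho-3D$. Fact B.3 and the bound $4D/\rho\le12\eta^4$ give
$$\Pr(|\hat\theta_i-\theta_i|>\eta D)\le\eta^4,\qquad\Pr(i\text{ is not central})\le13\eta^4. \tag{D.5}$$

For a central item $i$, any $\beta\in[0,3/2]$ and either sign, we claim that
$$\Pr\Big(\pm\frac{\hat\theta_i-\theta_i}D\in[\beta,\beta+\eta]\ \Big|\ \mathcal H\Big)\ge k_\eta\,e^{-(1+\eta)a_i\beta^2},\qquad k_\eta=\tfrac12e^{-3/\eta}. \tag{D.6}$$
By (D.3), the variable $\pm\sqrt{a_i}(\hat\theta_i-\theta_i)/D$ has density proportional to $e^{-\psi(s)}$, where $|\psi(s)-s^2|\le\eta s^2/6$. Its support contains $[-3\sqrt{a_i},3\sqrt{a_i}]$, and the normalizing integral is at most $2$. Since $\eta\sqrt{a_i}\ge1$, it suffices to integrate over $[\beta\sqrt{a_i},\beta\sqrt{a_i}+1]$. The inequality $(s+1)^2\le(1+\eta/2)s^2+1+2/\eta$ then gives (D.6).

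Next, if $i$ is central and $|\hat\theta_i-y_i|\le2D$, integrating (D.3) over $[y_i,y_i+D]$ gives
$$\Big|\frac{\log\Lambda_i}{2a_i}-\frac{\hat\theta_i-y_i}D+\frac12\Big|\le\frac\eta2.$$
Let $\alpha\in[1/2-\eta,1+\eta]$. Suppose that $J$ and an item $i\ne J$ are central, and that
$$\frac{\theta_J-\hat\theta_J}D\in[1-\alpha,1],\qquad\frac{\hat\theta_i-\theta_i}D\in[\alpha+2\eta,\alpha+3\eta]. \tag{D.7}$$
Then
$$\frac{\log\Lambda_J}{2a_J}<\alpha-\frac12+\eta<\frac{\log\Lambda_i}{2a_i}.$$
So (D.7) implies $\Lambda_i>\Lambda_J$ if either $a_i=a_J$ or $\alpha=1/2-\eta$.

**Step 4: Proof of (a).** Correctness and (D.2) give $\Pr(i_{\rm out}\ne J)\le2\delta$. Let $N=(1-20\eta)v\Gamma/D^2$. By (D.1), it suffices to rule out $\mathbb E\sum_{i\in S}N_i\le|S|N$.

Assume this inequality. By Markov's inequality and (D.5), the following event has probability at least $\eta/(1+\eta)-13\eta^2\ge\eta/2$:
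$$\sum_{i\in S}N_i\le(1+\eta)|S|N,\quad\text{and fewer than }\eta^2|S|\text{ items of }S\text{ are not central}.$$
We condition on a value of $\mathcal H$ in this event. In both cases below, $N_0D^2\ge C_\eta$ because $\delta$ is small.

*Case 1: $\ell\le\eta\phi$.* Take $N_0=\lceil\eta N\rceil$ and $\alpha=1/2-\eta$. There are at least two central items. The two with the fewest pulls, say $i$ and $j$, satisfy $N_i'+N_j'\le2(1+4\eta)N$. Hence
$$a_i+a_j\le(1+4\eta)(1-20\eta)\Gamma,\qquad\text{where }\Gamma\le4(1+\eta)\phi.$$
By (D.6), the probability that $J=j$ and (D.7) holds is at least
$$\frac{k_\eta^2}L\exp\Big(-(1+\eta)\big(\tfrac12+\eta\big)^2(a_i+a_j)\Big)\ge k_\eta^2\,\delta^{1-5\eta}.$$

*Case 2: $\ell>\eta\phi$.* Now $L\ge C_\eta$. Take $N_0=\lceil(1+3\eta)N\rceil$, and let $S'$ be the set of central items with $N_i\le N_0$. Then
$$|S'|\ge\Big(\frac{2\eta}{1+3\eta}-\eta^2\Big)|S|\ge\eta|S|\ge\eta^3L.$$
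All items of $S'$ have the same value $a_i\le(1+4\eta)(1-20\eta)\Gamma/2$.

Let $\alpha\in[1/2,1]$, and note that $(1+\eta)(1+4\eta)^3(1-20\eta)\le1-5\eta$. By (D.6) and independence, the probability that $J\in S'$ and (D.7) holds for some other $i\in S'$ is at least
$$c_\eta\,e^{-(1-5\eta)\Gamma(1-\alpha)^2/2}\,\min\big\{1,\ Le^{-(1-5\eta)\Gamma\alpha^2/2}\big\}.$$
Choose $\alpha=1/2$ if $\phi\ge\ell$, and $\alpha=\sqrt\ell/(\sqrt\ell+\sqrt\phi)$ otherwise. With either choice, the display is at least $c_\eta\delta^{1-5\eta}$.

In both cases, (D.4) bounds $\Pr(i_{\rm out}\ne J)$ below by $\delta^{1-5\eta}$ times a positive constant depending only on $\eta$. For small $\delta$ this exceeds $2\delta$, a contradiction.

**Step 5: Proof of (b).** Fix $x\in[\eta,1]$ and use the construction with $\Delta=r/x$. Accuracy and (D.2) give $\Pr(i_{\rm out}\ne J)\le x+\eta$.

Take $N_0=\lfloor2(1-20\eta)v\ell/D^2\rfloor$ and $\alpha=1+\eta$, and define $S'$ as in Case 2. Here $N_0D^2\ge C_\eta$ because $L$ is large. We bound three exceptional events.

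- By (D.5), $J$ is not central or violates the first condition of (D.7) with probability at most $14\eta^4$.
- The probability that $J\in S'$ while $|S'|<\eta|S|$ is at most $\eta$.
- By (D.6), the items of $S'$ independently satisfy the second condition of (D.7), each with probability at least $k_\eta L^{5\eta-1}$. If $|S'|\ge\eta|S|$, the probability that no item other than $J$ does so is at most $\eta$.

By (D.4), $\Pr(i_{\rm out}\ne J)\ge\Pr(N_J\le N_0)-3\eta$. Put $\bar N=3(1-26\eta)vn^\circ/(1+d)^2$. Since $N_J$ is an integer, (D.1) gives
$$\Pr(N_J>x^2\bar N)\ge1-x-4\eta. \tag{D.8}$$
The law of $N_J$ does not depend on $x$. Therefore
$$\mathbb EN_J\ge\bar N\int_\eta^12x(1-x-4\eta)\,dx\ge(1-13\eta)\bar N/3,$$
which proves (b). ∎

Taking $x$ near $1$ in (D.8) shows that an algorithm with equal allocations needs about $\bar N$ pulls per item, compared with the average $\bar N/3$ in (b). This is the factor of three lost by uniform sampling.

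### D.2 Removing the conditions on the horizon

**Lemma D.2.** *The conditions on $T$ in Lemma D.1 follow from its other assumptions, after decreasing $c_\eta$.*

*Proof.* Let $\Delta\le1/16$ and $\phi\ge9$, and run a correct algorithm on the all-zero instance. In every run, at least $(L-1)/3\ge2L/9$ items are not output and are pulled at most $3T/(2(L-1))$ times.

Now plant $k=\lceil\Delta T\rceil$ ones at uniformly random distinct steps of a uniformly random item. The resulting instance lies in $\bar{\mathcal B}(\Delta)$. If the item is one of those above, the run misses all the ones with probability at least $(1-1.6/(L-1))^k\ge e^{-8k/L}$. In that event its output is unchanged and wrong. Hence $\delta\ge\frac29e^{-8(\Delta T+1)/L}$, which gives
$$T\ge\frac{L\phi}{16\Delta}\ge\frac{\phi+\ell}{16\Delta}.$$

This is the condition of Lemma D.1(a) for the gap $K\Delta$, where $K=80/\eta^7$. The algorithm is also $(K\Delta,\delta)$-correct. Applying that lemma with $w\equiv1/2$ and $S=[L]$ gives $T\ge L\Gamma/(8K^2\Delta^2)$. For small $\Delta$, this implies the condition for the gap $\Delta$ itself.

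An $r$-accurate algorithm is $(r/\delta_0,\delta_0)$-correct for any $\delta_0$. Fixing a small $\delta_0$, the last bound gives $T\ge c_\eta L\ell/r^2$. For small $r$, this implies the condition in (b). ∎

### D.3 Proofs of Theorems 5.1 and 5.2

Choose $\eta$ small in terms of $\varepsilon$.

**Step 1: Horizon.** Apply Lemma D.1 with $w\equiv1/2$ and $S=[L]$. Then $v=1/4$ and $d=0$, which gives both lower bounds on $T$.

**Step 2: Worst-case regret.** Take $w=(1,1-d^*,\dots,1-d^*)$ and $S=\{2,\dots,L\}$. Set $g_{i,t}=\mathbf 1\{U_t\le\theta_i\}$ for all $t\le T$. Item 1 is best in every realization, and each pull in $S$ costs at least $d^*-\rho$ in expectation.

We have $vd^*/(1+d^*)^2=\kappa$. By Lemma D.1, the average regret is at least $(1-27\eta)\kappa(L-1)n^*$ for a correct algorithm, and at least $(1-41\eta)\kappa(L-1)n^\circ$ for an accurate one. This completes the proof of Theorem 5.2.

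Since $\theta_i<1/2$ on $S$, the realized gap is below $1/4$ with probability at most $e^{-T/8}$. Such realizations contribute at most $Te^{-T/8}\le3$ to the average. This gives the first term in Theorem 5.1(2).

For the second term, apply Fact B.2 to the first $\lfloor T/2\rfloor$ steps, noting that $\lfloor T/2\rfloor\ge L$ by Step 1. In the remaining steps, give reward $1$ to a best item of the first part and $0$ to all others. The gap is then at least $1/2$, and the regret is at least $\sqrt{LT}/40$.

**Step 3: Regret near a given instance.** Round each coordinate of $w$ to the nearest multiple of $\eta$. This changes $H_{\rm adv}$ by at most $\eta L/2$. Draw $\theta$ around the rounded vector, so that $\|\theta-w\|_\infty\le\eta$.

Items at level $0$ or $1$ contribute nothing to $H_{\rm adv}$. Levels with fewer than $\eta^2L$ items contain at most $\eta L$ items in total, and each item contributes at most $\kappa$ by (2.1). Every other level is a group, and its items have gap at least $d-2\rho$ under $\theta$.

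Summing Lemma D.1(a) over these groups shows that the average regret is at least $n^*(H_{\rm adv}(w)-3\eta L)$. Some value of $\theta$ has at least this regret, which proves Theorem 5.1(3). ∎
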